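# Nearly optimal dimension-free incremental methods for Hölder quasi-convex feasibility problems with deterministic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to solve a consistent system of $m$ quasi-convex inequalities. A query returns the value of one component and a unit $\varepsilon$-quasi-subgradient, perturbed by adversarial noise of norm at most $R$. The components satisfy a Hölder condition of known order $p$ and modulus $L$, a solution lies within a known distance $D$ of the initial point, and the violation is to be reduced to $\varepsilon+\delta$. Let $\kappa=D(2L/\delta)^{1/p}\ge1$ and $R\le1/(4\kappa)$. When the Hölder condition holds on the whole space, we give a deterministic incremental method using $\tilde O(m\kappa+\kappa^2)$ queries and a randomized one using $\tilde O(m\kappa^{2/3}+\kappa^2)$ queries, in every dimension. The classical bound is $O(m\kappa^2)$. For $\varepsilon\le\delta$ and sufficiently large $\kappa$ and dimension, both methods are optimal up to logarithmic factors, and both hypotheses are needed: the complexity is $\Theta(m\kappa^2)$ if the Hölder condition holds only on the solution set, and it is at least exponential in the dimension if $R\kappa$ exceeds a constant depending on $p$.

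**Keywords.** Quasi-convex feasibility problem; Incremental quasi-subgradient method; Noise; Oracle complexity; Lower bounds.

## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and continuous functions $f_1,\dots,f_m$ on $\mathbb R^n$, we seek a solution of the system

$$x\in X,\qquad f_i(x)\le0\quad(i=1,\dots,m).\tag{1.1}$$

Large systems are usually treated by methods that examine one inequality at a time. A natural measure of their cost is the number of these examinations, which we call queries.

For convex components, the prototype is the cyclic subgradient projection method of Censor and Lent [5]; see also the survey [2]. Constraints built from ratios or utility functions are often only quasi-convex. The resulting quasi-convex feasibility problem (QFP) was considered by Goffin, Luo and Ye [9]. Quasi-subgradient methods for it, with cyclic, most violated and random controls, were analysed in [6, 11, 14, 21].

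Persistent deterministic noise was studied by Nedić and Bertsekas [19] for convex minimization and by Hu, Yang and Sim [13] for quasi-convex minimization. Hu, Liu and Li [12] carried this study over to the QFP. They consider components that are Hölder of order $p$ with modulus $L$, a set $X$ of diameter $D$, computation error $\varepsilon$ and noise level $R$. For their cyclic method with stepsize $v$, they bound the lower limit of the violation by

$$\varepsilon+2L\Big(\tfrac12mRD+\tfrac14m^2(1+R)^2v\Big)^p.\tag{1.2}$$

Write $\kappa:=D(2L/\delta)^{1/p}$. To bring (1.2) down to $\varepsilon+\delta$ one needs $R=O(1/(m\kappa))$, and the basic inequality of [12] then yields $O(m^3\kappa^2)$ queries. Searching for a violated inequality before every step gives $O(m\kappa^2)$ queries, which is the best dimension-free bound that we have seen stated for the QFP. This leaves open how much of the dependence on $m$ belongs to the problem and how much to the methods.

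We answer this question up to logarithmic factors. Suppose that a solution lies within distance $D$ of the initial point, that $R\le1/(4\kappa)$ and $\varepsilon\le\delta$, and that $\kappa$ and the dimension are sufficiently large. Then the number of queries needed to reach the violation $\varepsilon+\delta$ is as follows.

| The Hölder condition holds | Deterministic methods | Randomized methods |
|---|---|---|
| on $\mathbb R^n$ | $\tilde\Theta(m\kappa+\kappa^2)$ | $\tilde\Theta(m\kappa^{2/3}+\kappa^2)$ |
| on the solution set only | $\Theta(m\kappa^2)$ | $\Theta(m\kappa^2)$ |

A tilde hides logarithmic factors, and the constants in the lower bounds depend on $p$. The upper bounds hold in every dimension, for all $\varepsilon\ge0$ and $\kappa\ge1$, and without compactness of $X$. By the first row, up to $\kappa$ inequalities cost essentially no more than a single one, and randomization extends this to $\kappa^{4/3}$ inequalities. The admissible noise level is independent of $m$, and its order cannot be improved. Both rows are relevant to [12]: the Hölder condition is stated there on the solution set, but the proof of [12, Lemma 3.1] applies it between two iterates that need not be feasible.

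The closest earlier results concern the maximum of $m$ *convex* Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [3] proved the lower bound $\Omega(m\kappa^{2/3}+\kappa^2)$. Asi, Carmon, Jambulapati, Jin and Sidford [1] matched it up to logarithms with a randomized accelerated proximal method applied to a softmax of the components. That approach does not extend to the QFP, since a softmax of quasi-convex functions need not be quasi-convex. Our randomized method uses only the convexity of sublevel sets and needs no acceleration. Our deterministic bound appears to be new even for convex components without noise, where the best deterministic bound known to us is the $O(m\kappa^2)$ of the subgradient method (cf. [3, Section 1.1]). The main contributions are these two upper bounds. The lower bounds in the first row adapt constructions of [3, 20, 23], while the second row needs a different, non-convex instance.

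Section 2 fixes the notation and the query model. Sections 3 and 4 present and analyse the deterministic and the randomized method, respectively. Section 5 proves the lower bounds.

## 2. Notations and preliminary results

The space $\mathbb R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathbb S$ is its unit sphere. For a nonempty closed convex set $Z$, we write $\operatorname{dist}(x,Z)$ for the distance to $Z$ and $\mathrm P_Z(x)$ for the projection onto $Z$. We put $a_+:=\max\{a,0\}$. A function is quasi-convex if all its sublevel sets are convex. The following two notions are those used in [12]; see also [13, 15].

**Definition 2.1.** For a quasi-convex function $f$ and $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of $f$ at $x$ is

$$\partial^{\mathrm Q}_\varepsilon f(x):=\{g:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)-\varepsilon\}.$$

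**Definition 2.2.** Let $p\in(0,1]$, $L>0$ and $Y\subseteq\mathbb R^n$. We call $f$ $(p,L)$-Hölder on $Y$ if $|f(y)-f(x)|\le L\|y-x\|^p$ for all $x\in Y$ and $y\in\mathbb R^n$.

Let $S$ be the solution set of (1.1) and $F:=\max_if_i$. A *query* is a pair $(i,x)\in\{1,\dots,m\}\times\mathbb R^n$. Its answer consists of $f_i(x)$ and a vector

$$\hat g=g+r,\qquad g\in\partial^{\mathrm Q}_\varepsilon f_i(x)\cap\mathbb S,\qquad\|r\|\le R.$$

An adversary may choose $g$ and $r$ with knowledge of the query and of the entire past. A method knows $m,X,D,L,p,\varepsilon$, an initial point $x_0\in X$ and a tolerance $\delta>0$. It *succeeds* if it returns $\hat x\in X$ with $F(\hat x)\le\varepsilon+\delta$. Only queries are counted; in particular, projections onto known sets are free. Throughout,

$$\rho:=\Big(\frac{\delta}{2L}\Big)^{1/p},\qquad\kappa:=\frac D\rho,\qquad K_i:=\Big\{x:\ f_i(x)\le\varepsilon+\frac\delta2\Big\}.$$

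**Assumption 2.1.** Each $f_i$ is continuous and quasi-convex, and there is $x^*\in S$ with $\|x_0-x^*\|\le D$.

**Assumption 2.2.** Each $f_i$ is $(p,L)$-Hölder on $\mathbb R^n$.

**Assumption 2.3.** $\kappa\ge1$ and $R\le1/(4\kappa)$.

Part (i) of the next lemma is a form of a standard estimate; compare [16, Proposition 2.1] and [12, Lemma 2.2].

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) If $x\notin K_i$ and $\|x-x^*\|\le2D$, then the answer to $(i,x)$ satisfies*

$$\langle\hat g,x-x^*\rangle\ge\rho/2\qquad\text{and}\qquad\|\hat g\|^2\le2.\tag{2.1}$$

*This part needs the Hölder condition only on $\{x^*\}$.*

*(ii) If $\operatorname{dist}(x,K_i)\le\rho$, then $f_i(x)\le\varepsilon+\delta$.*

*Proof.* (i) We have $f_i(x^*+\rho g)\le L\rho^p=\delta/2<f_i(x)-\varepsilon$. Hence $\langle g,x^*+\rho g-x\rangle\le0$, that is, $\langle g,x-x^*\rangle\ge\rho$. Moreover, $|\langle r,x-x^*\rangle|\le2RD\le\rho/2$ and $\|\hat g\|\le5/4$.

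(ii) The Hölder condition gives $f_i(x)\le f_i(\mathrm P_{K_i}(x))+L\rho^p\le\varepsilon+\delta$. □

## 3. A deterministic incremental method for the quasi-convex feasibility problem

In a cyclic method, different components are examined at different intermediate points. The lag between these points contributes the term of order $m^2v$ in (1.2). We add offsets to the intermediate points so that the lags telescope over successive cycles, while every corrective step still decreases one common energy by an amount independent of $m$.

### 3.1. Incremental quasi-subgradient method with lag compensation

We treat $X$ as an additional component with index $0$. Let $K_0:=\{x:\operatorname{dist}(x,X)\le\rho/2\}$, and for $x\notin K_0$ let $\hat g$ be the unit vector in the direction $x-\mathrm P_X(x)$. Since $x^*\in X$, this vector satisfies (2.1). Put

$$\ell:=\lceil\log_2(m+1+16\kappa)\rceil,\qquad T:=\lceil8(\ell+1)^2\kappa\rceil.$$

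Take a complete binary tree of depth $\ell$, with root $o$ at depth $0$ and with leaves numbered from left to right. Each node $a$ stores a vector $y_a\in\mathbb R^n$ and has a weight $\mu_a$, where $\mu_o:=1$ and $\mu_a:=1/\ell$ for $a\ne o$. For a leaf $j$, let $A(j)$ be the set of the $\ell+1$ nodes on the path from $o$ to $j$, and let

$$w_j:=\sum_{a\in A(j)}y_a.$$

The stored vectors are changed by two operations.

*Pushing $\xi$ at the leaf $j$* adds $\mu_a\xi$ to $y_a$ for every $a\in A(j)$. This moves each $w_{j'}$ by $G_{jj'}\xi$, where

$$G_{jj'}:=\sum_{a\in A(j)\cap A(j')}\mu_a.\tag{3.1}$$

Note that $G_{jj}=2$.

*Rotating* acts on every pair of siblings $a$ (left) and $b$ (right). If their parent has depth $d$, we put $c:=\ell+d$ and replace

$$(y_a,y_b)\quad\text{by}\quad\frac1{c^2+1}\Big((c^2-1)y_a+2cy_b,\ \ (c^2-1)y_b-2cy_a\Big).\tag{3.2}$$

**Algorithm 1: Incremental quasi-subgradient method with lag compensation.**

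Start with $y_o:=x_0$, with $y_a:=0$ for $a\ne o$, and with counters $N_0=\dots=N_m:=0$. Initially no leaf has an owner. For $t=1,\dots,T$, perform the following cycle.

1. For $i=0,\dots,m$, let $k_i$ be the least of the numbers $1,2,4,\dots$ with $N_i<2\kappa k_i$. Give component $i$ the leftmost unowned leaves until it owns $k_i$ leaves.
2. Take the owned leaves from left to right. At a leaf $j$ with owner $i$, repeat the following while $w_j\notin K_i$: push $-\frac\rho8\hat g$ at $j$, where $\hat g$ is the vector returned for $(i,w_j)$, and increase $N_i$ by one.
3. Let $\bar z^t$ be the midpoint of the values of $y_o$ before and after Step 2. Then rotate.

Return $\hat x:=\mathrm P_X(\bar x)$, where $\bar x:=\frac1T\sum_{t=1}^T\bar z^t$.

**Remark 3.1.** (i) The method stores $O(m+\kappa)$ vectors, and a push costs $O(n\ell)$ operations. Its query points may lie outside $X$.

(ii) Sharing a correction among several predictors is the idea of the multitask perceptron [4]. The rotations were suggested by the Peaceman–Rachford iteration [17] and by the lossless networks of wave digital filters [8]. Sequential splitting methods with auxiliary vectors, such as [18], are also related, but they require resolvents.

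### 3.2. Complexity analysis

The basic inequality concerns the energy

$$\mathcal E:=\|y_o-x^*\|^2+\ell\sum_{a\ne o}\|y_a\|^2.$$

**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold. Throughout Algorithm 1, $\mathcal E\le D^2$ and $\|w_j-x^*\|\le\sqrt2D$ for every leaf $j$. There are at most $16\kappa^2$ pushes in total, and at most $m+1+16\kappa\le2^\ell$ leaves are ever required.*

*Proof.* Initially $\mathcal E\le D^2$. The map (3.2) is orthogonal, so rotating preserves $\mathcal E$. The weights along a path sum to $2$, so the Cauchy–Schwarz inequality gives $\|w_j-x^*\|^2\le2\mathcal E$. Thus (2.1) applies as long as $\mathcal E\le D^2$, and pushing $\xi=-\frac\rho8\hat g$ at $j$ changes $\mathcal E$ by

$$2\langle\xi,w_j-x^*\rangle+2\|\xi\|^2\le-\frac{\rho^2}8+\frac{\rho^2}{16}=-\frac{\rho^2}{16}.$$

By induction, $\mathcal E\le D^2$ at all times, and there are at most $16\kappa^2$ pushes. If $k_i>1$, the minimality of $k_i$ gives $N_i\ge\kappa k_i$. Hence $\sum_ik_i\le m+1+\sum_iN_i/\kappa\le m+1+16\kappa$. □

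For siblings $a,b$ and the number $c$ as in (3.2), define

$$\lambda_a:=-\tfrac12(y_a+cy_b),\qquad\lambda_b:=\tfrac12(cy_a-y_b).$$

For a leaf $j$, let $\Lambda_j:=\sum_{a\in A(j)\setminus\{o\}}\lambda_a$, and let $\Lambda_j^t$ be its value after $t-1$ complete cycles. Let $\xi_j^t$ be the sum of the vectors pushed at $j$ in cycle $t$; it is zero if $j$ has no owner. For an owned leaf $j$, let $q_j^t$ be the value of $w_j$ at the end of its turn in cycle $t$. By construction, $q_j^t\in K_i$, where $i$ is the owner of $j$.

**Lemma 3.2.** *Let Assumptions 2.1–2.3 hold. Then $\|\Lambda_j\|\le\ell D$ at all times, and every leaf $j$ owned in cycle $t$ satisfies*

$$q_j^t-\bar z^t=\Lambda_j^{t+1}-\Lambda_j^t+\xi_j^t.\tag{3.3}$$

*Proof.* Since $c\le2\ell-1$, we have $\sqrt{1+c^2}\le2\ell$. So $\|\lambda_a\|$ and $\|\lambda_b\|$ are both at most $\ell(\|y_a\|^2+\|y_b\|^2)^{1/2}$. The path $A(j)$ meets $\ell$ distinct pairs of siblings. Therefore

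$$\|\Lambda_j\|\le\ell\Big(\ell\sum_{a\ne o}\|y_a\|^2\Big)^{1/2}\le\ell D.$$

To prove (3.3), let $y_a,\lambda_a,w_j$ denote the values at the start of cycle $t$, and write $\xi_j$ for $\xi_j^t$. Let $s_a$ be the sum of $\xi_{j'}$ over the leaves $j'$ with $a\in A(j')$. Just before the rotation, node $a$ stores $\tilde y_a=y_a+\mu_as_a$. Substituting (3.2) into the definition of $\lambda_a$ and $\lambda_b$ shows that their values after the rotation are

$$\lambda_a^+=\tfrac12(\tilde y_a-c\tilde y_b),\qquad\lambda_b^+=\tfrac12(c\tilde y_a+\tilde y_b).$$

Consequently,

$$\lambda_a^+-\lambda_a=y_a+\frac{\mu_as_a}2-\frac c{2\ell}s_b,\qquad\lambda_b^+-\lambda_b=y_b+\frac{\mu_bs_b}2+\frac c{2\ell}s_a.\tag{3.4}$$

For every leaf $j'\ne j$, the paths $A(j)$ and $A(j')$ separate at exactly one pair of siblings, and for that pair $c/\ell=1+d/\ell=G_{jj'}$. We sum (3.4) along $A(j)\setminus\{o\}$ and add $\bar z^t=y_o+s_o/2$. This gives

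$$\bar z^t+\Lambda_j^{t+1}-\Lambda_j^t=w_j+\frac12\sum_{a\in A(j)}\mu_as_a+\frac12\sum_{j'<j}G_{jj'}\xi_{j'}-\frac12\sum_{j'>j}G_{jj'}\xi_{j'}.$$

By (3.1), $\sum_{a\in A(j)}\mu_as_a=\sum_{j'}G_{jj'}\xi_{j'}$. So the right-hand side equals $w_j+\sum_{j'<j}G_{jj'}\xi_{j'}+\xi_j$. Since the leaves are treated from left to right, $q_j^t=w_j+\sum_{j'<j}G_{jj'}\xi_{j'}+2\xi_j$. Comparing the two expressions proves (3.3). □

The only term of (3.3) that does not telescope is the leaf's own correction $\xi_j^t$. Step 1 controls it by spreading the corrections of a frequently violated component over many leaves.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Algorithm 1 returns $\hat x\in X$ with $\operatorname{dist}(\hat x,K_i)\le\rho$ for $i=1,\dots,m$, and hence with $F(\hat x)\le\varepsilon+\delta$. The number of queries is at most*

$$(m+1+16\kappa)T+16\kappa^2=O\big((m\kappa+\kappa^2)\log^2(m+\kappa)\big).$$

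*Proof.* Each query either causes a push or ends the turn of a leaf. The query bound therefore follows from Lemma 3.1.

Fix $i\in\{0,\dots,m\}$, and let $J_t$ be the set of leaves owned by $i$ in cycle $t$. Since $K_i$ is convex,

$$q:=\frac1T\sum_{t=1}^T\frac1{|J_t|}\sum_{j\in J_t}q_j^t\in K_i.$$

Divide $\{1,\dots,T\}$ into maximal intervals on which $J_t$ is constant. The sets $J_t$ increase, and their sizes are powers of two not exceeding $2^\ell$. So there are at most $\ell+1$ intervals. Consider one of them, $\{t_1,\dots,t_2\}$, on which $J_t=J$ and $|J|=k$. By (3.3),

$$\sum_{t=t_1}^{t_2}\frac1k\sum_{j\in J}(q_j^t-\bar z^t)=\frac1k\sum_{j\in J}(\Lambda_j^{t_2+1}-\Lambda_j^{t_1})+\frac1k\sum_{t=t_1}^{t_2-1}\sum_{j\in J}\xi_j^t+\frac1k\sum_{j\in J}\xi_j^{t_2}.\tag{3.5}$$

The first term on the right has norm at most $2\ell D$ by Lemma 3.2. At the start of cycle $t_2$ we have $N_i<2\kappa k$, and every pushed vector has norm at most $\rho/4$. So the second term has norm at most $\kappa\rho/2=D/2$. Finally, $2\xi_j^{t_2}$ is the difference of two values of $w_j$, both within $\sqrt2D$ of $x^*$. So the third term has norm at most $\sqrt2D$.

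Thus (3.5) has norm at most $2(\ell+1)D$. Summing over the intervals, we obtain

$$\operatorname{dist}(\bar x,K_i)\le\|q-\bar x\|\le\frac{2(\ell+1)^2D}T\le\frac\rho4.$$

The case $i=0$ gives $\|\hat x-\bar x\|\le3\rho/4$. Hence $\operatorname{dist}(\hat x,K_i)\le\rho$ for $i\ge1$, and Lemma 2.1(ii) applies. □

The result extends to the minimization of $F$, and thereby to inconsistent systems.

**Corollary 3.1.** *Let the $f_i$ be quasi-convex, and let Assumptions 2.2 and 2.3 hold. Suppose that $F$ attains its unknown minimum $F^*$ over $X$ within distance $D$ of $x_0$. Then a point $x\in X$ with $F(x)\le F^*+\varepsilon+2\delta$ can be found deterministically with $O((m\kappa+\kappa^2)\log^3(m+\kappa))$ queries.*

*Proof.* We maintain a number $t_-\le F^*$, a number $t_+$, and a point of $X$ at which $F\le t_++\varepsilon+\delta$. Initially $t_+=F(x_0)$ and $t_-=F(x_0)-LD^p$. For the midpoint $t$ of $[t_-,t_+]$, run Algorithm 1 on the functions $f_i-t$, and abort it if it needs more than $16\kappa^2$ pushes. If it returns a point with $F\le t+\varepsilon+\delta$, which $m$ queries can verify, set $t_+:=t$. Otherwise Theorem 3.1 shows that $t<F^*$, and we set $t_-:=t$. Since $LD^p/\delta=\kappa^p/2$, we reach $t_+-t_-\le\delta$ after $O(\log(2\kappa))$ runs. □

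Under an error bound, persistent noise leaves no residual error. A similar phenomenon for sharp minima of convex functions was shown in [19].

**Corollary 3.2.** *Let Assumptions 2.1 and 2.2 hold and let $\varepsilon=0$. Suppose that $F(x)\ge\nu\operatorname{dist}(x,S)^p$ on $X\setminus S$ for a known $\nu\in(0,L]$, and that $R\le1/(4\kappa_*)$, where $\kappa_*:=2(2L/\nu)^{1/p}$. Then restarting Algorithm 1 produces points $x_k$ that converge to a point of $S$ and satisfy $\operatorname{dist}(x_k,S)\le2^{-k}D$. Each run uses $O((m\kappa_*+\kappa_*^2)\log^2(m+\kappa_*))$ queries.*

*Proof.* Obtain $x_{k+1}$ by running Algorithm 1 from $x_k$ with $D_k:=2^{-k}D$ and $\delta_k:=\nu(D_k/2)^p$. For these parameters $\kappa=\kappa_*$. By induction, Theorem 3.1 and the error bound give $\operatorname{dist}(x_{k+1},S)\le D_k/2$. By Lemma 3.1 and the nonexpansiveness of $\mathrm P_X$, the point $x_{k+1}$ lies within $D_k$ of $\mathrm P_S(x_k)$. So $\|x_{k+1}-x_k\|\le2D_k$, and the sequence converges to a point of the closed set $S$. □

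**Remark 3.2.** For $0<R\le1/4$, Theorem 3.1 can be applied with $\delta=2L(4RD)^p$. The violation $\varepsilon+2L(4RD)^p$ is then reached after finitely many queries, whatever the value of $m$. The asymptotic tolerance in [12, Theorems 3.2 and 3.3] is $\varepsilon+2L(mRD/2)^p$, with $D$ the diameter of $X$.

## 4. A randomized incremental method for the quasi-convex feasibility problem

### 4.1. Incremental quasi-subgradient method with adaptive sampling

The second method maintains a closed convex set $Z$, initially $X$, together with

$$z:=\mathrm P_Z(x_0),\qquad e:=\|z-x_0\|^2.$$

If $z\notin K_i$ and $\hat g$ is the vector returned for $(i,z)$, a *cut* replaces $Z$ by

$$Z\cap\{x:\ \langle\hat g,z-x\rangle\ge\rho/2\}$$

and then updates $z$ and $e$. A *visit* to component $i$ makes cuts until $z\in K_i$. A *sweep* visits the components $1,\dots,m$ in turn. For a failure probability $\beta\in(0,1/2]$, put

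$$\Gamma:=\ln\frac{2m^2}\beta,\qquad\Delta:=\rho\Big(\frac{\kappa^2}\Gamma\Big)^{1/3},\qquad N:=\big\lceil8m(\kappa\Gamma)^{2/3}+4\kappa^2\Gamma\big\rceil.$$

**Algorithm 2: Incremental quasi-subgradient method with adaptive sampling.**

Start with $Z:=X$, $\bar e:=-\infty$ and $E_1=\dots=E_m:=0$. For $s=1,\dots,N$, do the following.

1. While $e-\bar e>\Delta^2$, set $\bar e:=e$ and then perform a sweep.
2. Record $x_s:=z$.
3. Draw the index $i$ with probability $\frac1{2m}+\frac{E_i}{2D^2}$, and draw nothing with the remaining probability. If $i$ is drawn, visit it and add to $E_i$ the increase of $e$ during this visit.

Return $\hat x:=\frac1N\sum_{s=1}^Nx_s$.

**Remark 4.1.** Projecting the initial point onto outer approximations goes back to Haugazeau [10], and raising the sampling weights of violated constraints to Clarkson [7]. Shalev-Shwartz and Wexler [22] combine adaptive sampling, a learner with a mistake bound, and averaging. Here the exponent $2/3$ comes from Step 1, which keeps $z$ within $\Delta$ of every $K_i$ at the cost of few sweeps.

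### 4.2. Complexity analysis

**Lemma 4.1.** *Let Assumptions 2.1 and 2.3 hold, and let each $f_i$ be $(p,L)$-Hölder on $S$. Along any sequence of cuts, $x^*\in Z$ and $e\le D^2$. If $(z',e')$ is a later value of $(z,e)$, then*

$$\|z'-z\|^2\le e'-e.\tag{4.1}$$

*There are at most $8\kappa^2$ cuts.*

*Proof.* If $x^*\in Z$, then $e\le D^2$, and $\|z-x^*\|\le D$ by the nonexpansiveness of $\mathrm P_Z$. By (2.1), the next cut retains $x^*$. This proves the first assertion by induction.

The sets $Z$ decrease, so $\langle z-x_0,z'-z\rangle\ge0$, which is equivalent to (4.1). A cut moves $z$ by at least $\rho/(2\|\hat g\|)$, and hence increases $e$ by at least $\rho^2/8$. □

For later comparison, we record the classical bound in the present model.

**Proposition 4.1.** *Under the hypotheses of Lemma 4.1, a deterministic method succeeds with at most $m(8\kappa^2+1)$ queries.*

*Proof.* Query every component at $z$. If $z\notin K_i$ for some $i$, make one cut and repeat. Otherwise return $z$. □

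**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. With probability at least $1-\beta$, Algorithm 2 returns $\hat x\in X$ with $\operatorname{dist}(\hat x,K_i)\le\rho$ for $i=1,\dots,m$, and hence with $F(\hat x)\le\varepsilon+\delta$. The number of queries is always at most*

$$m\big(1+(\kappa\Gamma)^{2/3}\big)+N+8\kappa^2=O\big(m(\kappa\Gamma)^{2/3}+\kappa^2\Gamma\big).$$

*Proof.* By Lemma 4.1, $\sum_iE_i\le D^2$, so the probabilities in Step 3 sum to at most one. Successive finite values of $\bar e$ lie in $[0,D^2]$ and differ by more than $\Delta^2$. Hence there are at most $1+D^2/\Delta^2=1+(\kappa\Gamma)^{2/3}$ sweeps. Each query either causes a cut or ends a visit, which gives the query bound.

Fix $i$ and put $d_s:=\operatorname{dist}(x_s,K_i)$. During the last sweep before $x_s$ was recorded, $z$ passed through a point of $K_i$. Since that sweep began, $e$ has grown by at most $\Delta^2$. By (4.1),

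$$d_s\le\Delta.\tag{4.2}$$

For $s=1,\dots,N+1$, let $\pi_s\in[\frac1{2m},1]$ be the value of $\frac1{2m}+\frac{E_i}{2D^2}$ after $s-1$ iterations. Let $\mathcal F_s$ be the history just before the $s$-th draw, and put $\alpha_s:=d_s^2/(2D^2)$. If $i$ is drawn, the visit moves $z$ from $x_s$ into $K_i$, so (4.1) gives $\pi_{s+1}\ge\pi_s+\alpha_s$. Otherwise $\pi_{s+1}=\pi_s$. Therefore

$$\mathbb E\Big[\frac{\pi_s}{\pi_{s+1}}\,\Big|\,\mathcal F_s\Big]\le1-\frac{\pi_s\alpha_s}{\pi_s+\alpha_s}\le\exp\Big(-\frac12\min\{\pi_s,\alpha_s\}\Big).\tag{4.3}$$

Let $\theta:=\min\{\frac1{4m\Delta},\frac\rho{2D^2}\}$. By (4.2) and the inequality $d-\rho/2\le d^2/(2\rho)$, respectively,

$$\theta\Big(d_s-\frac\rho2\Big)\le\frac1{4m}\le\frac{\pi_s}2\qquad\text{and}\qquad\theta\Big(d_s-\frac\rho2\Big)\le\frac{d_s^2}{4D^2}=\frac{\alpha_s}2.\tag{4.4}$$

It follows from (4.3) and (4.4) that

$$\Phi_s:=\frac1{\pi_s}\exp\Big(\theta\sum_{s'<s}\Big(d_{s'}-\frac\rho2\Big)\Big)$$

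satisfies $\mathbb E[\Phi_{s+1}\mid\mathcal F_s]\le\Phi_s$. Thus $\mathbb E\,\Phi_{N+1}\le\Phi_1=2m$.

The choice of $N$ ensures that $\theta N\rho/2\ge\Gamma$. So $\sum_sd_s>N\rho$ implies $\Phi_{N+1}\ge2m^2/\beta$. By Markov's inequality, this has probability at most $\beta/m$. On the complementary event, the convexity of $\operatorname{dist}(\cdot,K_i)$ gives $\operatorname{dist}(\hat x,K_i)\le\rho$. All $x_s$ lie in $X$, so a union bound over $i$ and Lemma 2.1(ii) finish the proof. □

**Remark 4.2.** Both algorithms use function values only to test membership in $K_i$. They therefore apply to $m$ closed convex sets given by separation oracles alone. If the intersection contains a ball of radius $\rho\le D$ centred within $D$ of $x_0$, they find a point within $\rho$ of every set, with the query bounds of Theorems 3.1 and 4.1.

## 5. Lower bounds for the quasi-convex feasibility problem

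In this section $\varepsilon\le\delta$, $X=\mathbb R^n$ and $x_0=0$, and we rescale so that $D=1$. The instances have the form $f_i=Lh_i^p$, where $h_i\ge0$ is continuous and quasi-convex. If $h_i$ is $(1,1)$-Hölder on a set, then $f_i$ is $(p,L)$-Hölder on that set. Success requires

$$\max_ih_i(\hat x)\le\eta:=\frac{4^{1/p}}\kappa.\tag{5.1}$$

To specify an answer, it suffices to give $h_i(x)$ and, when $h_i(x)>0$, a nonzero vector of $\partial_0^{\mathrm Q}h_i(x)\subseteq\partial_\varepsilon^{\mathrm Q}f_i(x)$, which is then normalized. If $h_i$ is convex and vanishes somewhere, any subgradient will do. When $h_i(x)=0$, a fixed unit vector is a valid answer.

### 5.1. The number of queries

For orthonormal vectors $v_1,\dots,v_k$, we write

$$b:=k^{-1/2},\qquad x^*:=b\sum_{t=1}^kv_t,\qquad a_0(x):=b,\qquad a_t(x):=\langle v_t,x\rangle\quad(t=1,\dots,k).$$

Given $\tau>0$, we call a point $x$ *$t$-blind* if $\|x\|>3$ or if $|a_s(x)|<\tau$ for all $s$ with $t\le s\le k$. The next lemma is a version of the chain argument of [3].

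**Lemma 5.1.** *Let $v_1,\dots,v_k$ be a uniformly random orthonormal system. Independently, let $\sigma_1,\dots,\sigma_k$ be independent and uniform in $\{1,\dots,m\}$. Let $\mathcal O_1,\dots,\mathcal O_{k+1}$ be rules for answering queries, where $\mathcal O_t$ depends only on $(v_s,\sigma_s)_{s<t}$. Suppose that, for $t\le k$ and every $t$-blind $x$,*

$$\mathcal O_{k+1}(i,x)=\begin{cases}\mathcal O_t(i,x),&i\ne\sigma_t,\\ \mathcal O_{t+1}(i,x),&i=\sigma_t.\end{cases}\tag{5.2}$$

*If $n$ is large enough in terms of $k,m,\tau$, then any randomized method making at most $N\le km/16$ queries to $\mathcal O_{k+1}$ returns a $k$-blind point with probability at least $2/3$.*

*Proof.* Run the method against a simulator with a counter $t$, initially $1$. On a query $(i,x)$, the simulator increases $t$ by one if $t\le k$ and $i=\sigma_t$. It then answers according to $\mathcal O_t$, with the updated $t$. Call the period during which the counter equals $t$ stage $t$.

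Until stage $t$ ends, the queries are generated without using $\sigma_t$. So the probability that this stage is completed within $q$ queries is at most $q/m$. If all $k$ stages are completed, at least $k/2$ of them take at most $2N/k$ queries each. The expected number of such stages is at most $2N/m$. By Markov's inequality, the counter reaches $k+1$ with probability at most $4N/(km)\le1/4$.

Now fix one of the queries, or the output. The event that it is submitted in stage $t$, and on this event the submitted point $x$, are determined by the method's random seed, the $\sigma_s$, and $v_1,\dots,v_{t-1}$. Given these, each $v_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. If $\|x\|\le3$, the conditional mean of $a_s(x)^2$ is thus at most $9/(n-k)$. So the probability that some submitted point fails to be $t$-blind for its stage $t$ is at most $9k(N+1)/((n-k)\tau^2)$. For large $n$ this is at most $1/12$.

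Outside these two events, (5.2) shows by induction that the simulated and the real run coincide. The output is then $t$-blind for some $t\le k$, and hence $k$-blind. □

**Theorem 5.1.** *There are constants $c_p,\kappa_p>0$, depending only on $p$, with the following property. Let $\varepsilon\le\delta$, $\kappa\ge\kappa_p$ and $m\ge1$, and let $n$ be large enough in terms of $m,\kappa,p$. Then the following worst-case bounds hold, even for $R=0$.*

*(i) A deterministic method that succeeds on every instance satisfying Assumptions 2.1 and 2.2 needs at least $c_p(m\kappa+\kappa^2)$ queries.*

*(ii) A randomized method that succeeds with probability at least $1/2$ on every such instance needs at least $c_p(m\kappa^{2/3}+\kappa^2)$ queries.*

*(iii) If Assumption 2.2 is weakened to the $(p,L)$-Hölder condition on $S$, then the bound in (ii) becomes $c_pm\kappa^2$.*

*Proof.* We use four families of instances. In each, $k$ is the largest integer for which the lower bound obtained on $\max_ih_i(\hat x)$ exceeds $\eta$. We choose $\kappa_p$ so that $k\ge1$ in all four cases.

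The first three families are built from the random data of Lemma 5.1 and from functions $l_1,\dots,l_k$, through

$$H_i(x):=\max\Big\{0,\ 2\|x\|-2,\ \max_{t:\,\sigma_t=i}l_t(x)\Big\}.$$

The rule $\mathcal O_{k+1}$ returns the value of $h_i$ and a vector. If $\|x\|>3$, the vector is $x/\|x\|$. Otherwise it is computed from the first term attaining the maximum in $H_i$. The rule $\mathcal O_t$ does the same after deleting all $l_s$ with $s\ge t$. If (5.2) holds and every $k$-blind point violates (5.1), then Lemma 5.1 and averaging give a fixed instance on which a method with at most $km/16$ queries fails with probability at least $2/3$.

*The bound $m\kappa^{2/3}$* (after [3]). Let

$$\tau:=\frac b{8k},\qquad l_t:=\tfrac12(a_{t-1}-a_t)-\tau,\qquad h_i:=\tfrac12H_i.$$

Each $l_t$ is $1$-Lipschitz with $l_t(x^*)\le0$. So $h_i$ is convex and $1$-Lipschitz, and vanishes at $x^*$. We answer with half the gradient of the selected term. If $\|x\|>3$, then $l_t(x)\le\|x\|+1<2\|x\|-2$, so no $l_t$ attains the maximum. If $x$ is $t$-blind and $\|x\|\le3$, then $l_s(x)<0$ for all $s>t$. This proves (5.2).

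For a $k$-blind point with $\|x\|\le3$, we have $\sum_tl_t(x)=\frac12(b-a_k(x))-k\tau\ge b/4$. Hence every $k$-blind point satisfies $\max_ih_i\ge1/(8k^{3/2})$, and $k$ is of order $\kappa^{2/3}$.

*The bound $\kappa^2$* (after [20]). We may assume $m=1$, since zero components can be added. Keep $\tau$ and $h_1=H_1/2$, but let $l_t:=b-2t\tau-a_t$. The previous argument applies with one change: at a $t$-blind point with $\|x\|\le3$, we now have $l_s(x)<l_t(x)$ for all $s>t$. If $|a_k(x)|<\tau$, then $l_k(x)\ge b/2$. So every $k$-blind point satisfies $h_1\ge1/(4\sqrt k)$, and $k$ is of order $\kappa^2$. This completes (ii).

*The bound $m\kappa^2$.* Let

$$\tau:=\frac{2^{-k}b}8,\qquad l_t:=\frac b4\Big(1-\frac{a_t+3\tau}{(a_{t-1})_++\tau}\Big),\qquad h_i:=\frac12\min\Big\{\frac b8,H_i\Big\}.$$

The functions $h_i$ are continuous and vanish at $x^*$. For $0\le\alpha\le b/8$, the difference $l_t-\alpha$ has the sign of the convex function

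$$\psi_{t,\alpha}:=\Big(1-\frac{4\alpha}b\Big)\big((a_{t-1})_++\tau\big)-a_t-3\tau.$$

Hence $h_i$ is quasi-convex.

If the selected term at $x$ is $l_t$, put $\alpha:=2h_i(x)$. Then $\psi_{t,\alpha}(x)\ge0$, while $\psi_{t,\alpha}(y)<0$ whenever $h_i(y)<h_i(x)$. So the subgradient of least norm of $\psi_{t,\alpha}$ at $x$ is a valid answer; it is nonzero because its coordinate along $v_t$ is $-1$. If $\|x\|>3$ or the norm term is selected, then $x/\|x\|$ is valid. For $\|x\|>3$ the value is always $b/16$. At a $t$-blind point with $\|x\|\le3$, we have $l_s(x)<0$ for all $s>t$. Thus (5.2) holds.

We next check the Hölder condition at $x\in S$. There $\|x\|\le1$ and $a_t(x)\ge(a_{t-1}(x))_+-2\tau$ for all $t\ge1$, so $a_t(x)\ge b-2k\tau\ge b/2$ for all $t$. Let $\alpha:=\|y-x\|\le b/8$ and $A:=a_{t-1}(x)+\tau\ge b/2$. Since $a_t(x)+3\tau\ge A$,

$$\frac{a_t(y)+3\tau}{(a_{t-1}(y))_++\tau}\ge\frac{A-\alpha}{A+\alpha}\ge1-\frac{4\alpha}b.$$

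So $l_t(y)\le\alpha$. Also $2\|y\|-2\le2\alpha$, and therefore $h_i(y)\le\|y-x\|$. For $\|y-x\|>b/8$, this follows from $h_i\le b/16$. Hence $h_i$ is $(1,1)$-Hölder on $S$.

Finally, suppose that $\max_ih_i(x)<b/16$. Then $\|x\|\le3$, and $l_t(x)<b/8$ for all $t$. The latter gives $a_t(x)+6\tau>\frac12(a_{t-1}(x)+6\tau)$. Thus $a_k(x)>2^{-k}b-6\tau=2\tau$, and $x$ is not $k$-blind. So every $k$-blind point satisfies $\max_ih_i\ge1/(16\sqrt k)$, and $k$ is of order $\kappa^2$. This proves (iii).

*The deterministic bound $m\kappa$* (after [23]). In view of the bound $\kappa^2$, we may assume $m\ge2$. For numbers $\chi_{i,t}\in\{0,1\}$, let

$$h_i:=\frac1{\sqrt k}\sum_{t=1}^k\chi_{i,t}\,(a_{t-1}-a_t)_+.$$

This function is convex and vanishes at $x^*$. Its subgradients lie in the span of the $v_t$, with coordinates of modulus at most $k^{-1/2}$. So it is $1$-Lipschitz.

Divide the queries into rounds, each ending as soon as $\lceil m/2\rceil$ distinct components have been queried in it. In round $t$, answer with the value and a subgradient of the sum truncated to the indices below $t$. When the round ends, set $\chi_{i,t}=1$ exactly for the components not queried in it. Then choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all query points so far.

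A method making fewer than $k\lceil m/2\rceil$ queries stops before round $k$ ends. We then close the current round and the remaining empty rounds in the same way, taking the new vectors orthogonal also to $\hat x$.

The answers are valid for the final functions. Indeed, for a query $(i,x)$ of round $t$, we have $\chi_{i,t}=0$ and $a_s(x)=0$ for $s\ge t$. So the truncated sum is a minorant of $h_i$ that agrees with it at $x$. Since $\sum_i\chi_{i,t}\ge\lfloor m/2\rfloor\ge m/3$ and $a_k(\hat x)=0$,

$$\max_ih_i(\hat x)\ge\frac1m\sum_{i=1}^mh_i(\hat x)\ge\frac{b-a_k(\hat x)}{3\sqrt k}=\frac1{3k}.$$

Thus $k$ is of order $\kappa$, which completes (i). □

**Remark 5.1.** (i) Theorems 3.1, 4.1 and 5.1 and Proposition 4.1 give the table in Section 1. The proofs of parts (i) and (ii) of Theorem 5.1 need a dimension polynomial in $m$ and $\kappa$. The proof of part (iii) uses a dimension exponential in $\kappa^2$.

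(ii) The instances in parts (i) and (ii) are convex when $p=1$. So under Assumptions 2.1–2.3, quasi-convex systems have the same dimension-free complexity as convex ones, up to logarithms.

(iii) In the setting of Theorem 5.1, a method whose sequence of queried indices is fixed in advance needs $\Omega(m\kappa^2)$ queries. To see this, place the instance for the bound $\kappa^2$ at the least frequently queried index. The adaptive controls of Algorithms 1 and 2 therefore cannot be replaced by a plain cyclic control.

### 5.2. The admissible noise level

**Proposition 5.1.** *Let $\varepsilon\le\delta$, $\kappa\ge8\cdot4^{1/p}$, $R\ge16\cdot4^{1/p}/\kappa$ and $n\ge3$. A randomized method that succeeds with probability at least $1/2$ on every instance satisfying Assumptions 2.1 and 2.2 needs at least $2^{n-3}-1$ queries, even for $m=1$.*

*Proof.* The hypotheses say that $\eta\le1/8$ and $R\ge16\eta$. Fix a unit vector $u$, and let $x^*$ be uniform on the unit sphere of $u^\perp$. The function $h(x):=\min\{\|x-x^*\|,2\eta\}$ is quasi-convex and $1$-Lipschitz. Put $u_x:=u$ if $\langle u,x\rangle\ge0$, and $u_x:=-u$ otherwise.

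Suppose that $\|x-x^*\|\ge1/2$, and let $g$ be the normalization of

$$u_x+8\eta\,\frac{x-x^*}{\|x-x^*\|}.$$

Since $\langle u_x,x-x^*\rangle\ge0$, the displayed vector has norm between $1$ and $1+8\eta\le2$. Hence $\langle g,x-x^*\rangle\ge2\eta$, so $g\in\partial_0^{\mathrm Q}h(x)$. Also $\|g-u_x\|\le16\eta\le R$. At such a point the answer may therefore consist of the value $h(x)=2\eta$ and the vector $\hat g=u_x$, neither of which depends on $x^*$.

Run the method with these answers at all of its at most $N$ queries. Together with the output, this gives at most $N+1$ points that are independent of $x^*$. Unless one of them lies within $1/2$ of $x^*$, the real run is the same and violates (5.1). By the monotonicity of the surface area of convex bodies, a ball of radius $1/2$ covers at most the fraction $2^{2-n}$ of the unit sphere of $u^\perp$. The success probability is thus at most $(N+1)2^{2-n}$, and the claim follows. □
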